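\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tcp}{\mathcal{T}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\ko}{{k^{*}}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hk}{\widehat{k}}

\title{A short proof of the oracle inequality for adaptive estimation
in conditional heteroscedasticity models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the oracle inequality of \v{C}\'\i\v{z}ek,
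H\"ardle, and Spokoiny for the local change-point estimate in time-inhomogeneous
volatility models. The loss is bounded by a single random variable with a known
parametric mean, and Jensen's inequality is applied once. The argument needs no
auxiliary lemma and yields a strictly smaller bound. We also state a condition
on the tested change points that the original proof uses implicitly, and show
by an example that it cannot be omitted.
\end{abstract}

\section{Introduction}

Volatility models such as ARCH (Engle, 1982) and GARCH (Bollerslev, 1986) may
describe a series well over a limited period and poorly over its whole history.
One remedy is to let the data decide how far into the past a model is fitted.
Mercurio and Spokoiny (2004) and Spokoiny (2009) developed this idea for locally
constant volatility. \v{C}\'\i\v{z}ek, H\"ardle, and Spokoiny (2009), henceforth
CHS, extended it to general conditional heteroscedasticity models. Their main
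result, Theorem 4.4, is an oracle inequality: the adaptive estimate is close, in
terms of the log-likelihood, to the estimate from the longest interval on which
the model is nearly correct.

CHS reach this result in stages. An entropy lemma, derived from a conjugate
inequality for $x\log x$, gives a general transfer theorem for risks. This gives
a ``propagation'' theorem for the early steps of the search, which is finally
combined with a ``stability'' bound for the later steps (Lemma A.1 and results
4.1--4.4 in CHS). The same entropy lemma is used by Spokoiny (2009, Lemma 2.6).
The shortest related argument known to us is that of Elagin (2008, Theorem 9)
for a different, Lepski-type selection rule. He first bounds the loss pathwise
and then invokes an information-theoretic lemma.

We follow Elagin's order of steps and dispense with the lemma. The stability
bound is absorbed into one random variable $W\ge1$, whose parametric mean is
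bounded by the very definition of the critical values. If $Z$ is the likelihood
ratio of the true law to the parametric one, the rest of the proof is
\[
  \E\log W=\E\log Z+\E\log(W/Z)\le\Delta+\log\E_{\theta}W .
\]
Neither ingredient is new. The stability bound is due to CHS, and the display
is the elementary half of the Gibbs, or Donsker--Varadhan, variational formula
(see Dupuis and Ellis, 1997, Section 1.4). Both are proved below. The original
proof is not long, and our gain is one of economy: the conjugate inequality, the
intermediate theorems, and the final splitting of the logarithm all disappear.
The bound improves as a result.

Sections \ref{Smodel} and \ref{Sproc} describe the model and the procedure, and
Section \ref{Stheory} states the oracle inequality. Section \ref{Spar} contains
two complements on the parameters of the procedure, neither of which is needed
for the main proof. All proofs are in the Appendix, starting with the main one.
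References to CHS follow the numbering of the arXiv version.

\section{Conditional heteroscedasticity models}\label{Smodel}

Let $Y_t=\sqrt{v_t}\,\varepsilon_t$ be adapted to a filtration $(\F_t)$. The
process $v_t>0$ is predictable and otherwise arbitrary. The innovations
$\varepsilon_t$ are identically distributed, and each is independent of
$\F_{t-1}$. Writing $P_v$ for the law of $\sqrt v\,\varepsilon_t$, the
conditional law of $Y_t$ given $\F_{t-1}$ is $P_{v_t}$.

The process $v_t$ is approximated by
\[
  v_t(\theta)=g\{X_t(\theta)\},\qquad
  X_t(\theta)=\omega+\sum_{i=1}^{p}\alpha_i h(Y_{t-i})
              +\sum_{j=1}^{q}\beta_jX_{t-j}(\theta).
\]
Here $g$ and $h$ are known, $g$ is positive and continuous, and
$\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ lies in a compact
set $\Theta\subset\mathbb{R}^d$. The starting values are fixed, so $v_t(\theta)$
is a function of $\theta$ and of the observations before $t$. The quasi
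log-likelihood on an interval $I$ is
\[
  L_I(\theta)=\sum_{t\in I}\ell_t(\theta),\qquad
  \ell_t(\theta)=-\tfrac12\bigl\{\log v_t(\theta)+Y_t^2/v_t(\theta)\bigr\}.
\]
Let $\tth_I$ be a measurable maximizer of $L_I$ over $\Theta$, and put
$L_I(\theta,\theta')=L_I(\theta)-L_I(\theta')$. The loss
$L_I(\tth_I,\theta')$ is nonnegative for every $\theta'\in\Theta$.

The true expectation is denoted by $\E$. We write $\Prob_{\theta,I}$ and
$\E_{\theta,I}$ for the parametric model on $I$: the data before $I$ keep their
law, and $Y_t$, $t\in I$, is drawn from $P_{v_t(\theta)}$ given the past. This is
the law that enters the likelihood ratio in the proof of Theorem 4.1 of CHS. The
earlier data only supply the initial values of the recursion on $I$, and for
constant volatility they play no role.

\section{Pointwise adaptive estimation}\label{Sproc}

\subsection{Test of homogeneity}

Fix the current time $n$. A point $\tau$ splits $I=[t_0,n]$ into $J=[t_0,\tau]$
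and $J'=[\tau+1,n]$. The likelihood ratio statistic for a change at $\tau$ is
\begin{equation}\label{LR}
  T_{I,\tau}=L_J(\tth_J)+L_{J'}(\tth_{J'})-L_I(\tth_I).
\end{equation}

\subsection{Search for the interval of homogeneity}

Take integers $1\le m_0<\dots<m_K$ and intervals $I_k=[n-m_k+1,n]$. For each
$k\ge1$, fix a set $\Tcp(I_k)$ of tested change points and a critical value
$\zz_k\ge0$. Let $\hk$ be the largest $k\in\{0,\dots,K\}$ such that
\[
  T_{I_l,\tau}\le\zz_l\qquad\text{for all }1\le l\le k,\quad\tau\in\Tcp(I_l).
\]
The adaptive estimate is $\hth=\tth_{I_{\hk}}$. The estimate after $k$ steps is
$\hth_{I_k}=\tth_{I_{\min(\hk,k)}}$.

\subsection{Calibration of the critical values}

Given $r>0$ and $\rho>0$, CHS define the critical values by their condition (3.4),
\begin{equation}\label{cal}
  \E_{\theta,I_k}\,L_{I_k}(\tth_{I_k},\hth_{I_k})^r\le\frac{\rho k}{K}\,\RR,
  \qquad k=1,\dots,K.
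\end{equation}
They take for $\RR$ the parametric risk bound $\RR_r(\theta)$ of their Theorem
2.1. Here $\RR$ may be any positive number, so that theorem is not needed.

\section{Theoretical properties}\label{Stheory}

\subsection{Modeling bias}

Let $\KL(v,v')=\int\log(dP_v/dP_{v'})\,dP_v$ be the Kullback--Leibler
divergence, which is infinite unless $P_v\ll P_{v'}$. The modeling bias on $I$ is
\[
  \Delta_I(\theta)=\sum_{t\in I}\KL\{v_t,v_t(\theta)\}.
\]
The oracle index is the largest $k$ for which $\E\Delta_{I_k}(\theta)\le\Delta$
for some $\theta$, where $\Delta<\infty$ is given. The result below holds for
every index with this property.

\subsection{The oracle inequality}

Besides \eqref{cal}, the proof in CHS uses two properties of the procedure:
\begin{equation}\label{design}
  \zz_k\le\zz_{\ko}\quad\text{and}\quad n-m_{\ko}\in\Tcp(I_k)
  \qquad\text{for all }k>\ko .
\end{equation}
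The first is imposed in their Section 3.3. The second is not listed in their
Theorem 4.4, but its proof uses it to bound the statistic at $\tau=n-m_{\ko}$ by
the critical value. It holds for the sets $[t_0+m',n-m'']$ of their Section 3.1
when $m''\le m_{\ko}$ and $m'<m_{\ko+1}-m_{\ko}$. Example \ref{ex} shows that the
theorem is false if this property is simply dropped.

\begin{theorem}\label{main}
Let $1\le\ko\le K$ and $\theta\in\Theta$ satisfy
$\E\Delta_{I_{\ko}}(\theta)\le\Delta$. Suppose that \eqref{design} holds and that
\eqref{cal} holds for $k=\ko$. Then
\begin{equation}\label{stab}
  L_{I_{\ko}}(\tth_{I_{\ko}},\hth)\,\mathbf 1(\hk\ge\ko)\le\zz_{\ko}
\end{equation}
and
\begin{equation}\label{oracle}
  \E\log\biggl(1+\frac{L_{I_{\ko}}(\tth_{I_{\ko}},\hth)^r}{\RR}\biggr)
  \le\Delta+\log\biggl(1+\frac{\rho\ko}{K}+\frac{\zz_{\ko}^r}{\RR}\biggr).
\end{equation}
\end{theorem}

Since $\log(1+a+b)<a+\log(1+b)$ for $a>0$ and $b\ge0$, the right side of
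\eqref{oracle} is strictly smaller than
\begin{equation}\label{old}
  \rho+\Delta+\log(1+\zz_{\ko}^r/\RR),
\end{equation}
which is the bound of CHS. Thus Theorem \ref{main} gives both assertions of their
Theorem 4.4. It requires no ergodicity, no moments of the innovations, and no
restriction on the volatility before $I_{\ko}$.

\begin{remark}
The last display of the proof holds for any function $W\ge1$ of the data. For a
loss $\varrho\ge0$ with $0<\E_{\theta,I}\varrho<\infty$, the choice
$W=1+\varrho/\E_{\theta,I}\varrho$ gives Theorem 4.1 of CHS with $\Delta+\log2$
in place of $\Delta+1$. Their Corollary 4.2 and Theorem 4.3 follow by taking for
$W$ the expressions under their logarithms.
\end{remark}

\section{Parameters of the procedure}\label{Spar}

\subsection{Size of the critical values}

Inequality \eqref{oracle} is informative when \eqref{cal} can be met with small
critical values. In their Theorem 3.1, CHS deduce a logarithmic size from an
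exponential bound for the maximal likelihood that is uniform in the sample size.
Since a factor $\log m_K$ is allowed, the standard union bound over a net can be
used instead. The hypotheses below differ from theirs, so the result is a variant
of that theorem and is not claimed to contain it.

\begin{theorem}\label{cv}
Fix $1\le k\le K$, $\theta\in\Theta$, $s>\max(r,1)$, and $b,\lambda>0$. Suppose
that for every $t\in I_k$ there is a random variable $H_t\ge0$ such that, for all
$\theta',\theta''\in\Theta$,
\begin{gather}
  |\ell_t(\theta')-\ell_t(\theta'')|\le H_t\|\theta'-\theta''\|,
  \qquad \E_{\theta,I_k}H_t^s\le b,\label{lip}\\
  \E_{\theta,I_k}\bigl[\exp\{\lambda\ell_t(\theta')-\lambda\ell_t(\theta)\}
  \bigm|\F_{t-1}\bigr]\le1.\label{expo}
\end{gather}
There is a constant $c$, depending only on $r,s,b,\lambda,\Theta$, and $\RR$,
such that \eqref{cal} holds for this $k$, with any sets of tested change points,
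whenever
\[
  \min_{l\le k}\zz_l\ge c\,\{\log m_K+\max(0,\log\rho^{-1})\}.
\]
\end{theorem}

\begin{remark}
For standard Gaussian innovations, \eqref{expo} holds with $\lambda=1$, because
the exponential is then a conditional likelihood ratio. For GARCH with
nonnegative coefficients, suppose that $\omega$ is bounded away from $0$ and
$\sum_j\beta_j$ is bounded by a constant below $1$. Then, on the convex hull of
$\Theta$,
$\|\nabla\ell_t\|\le C(1+Y_t^2)(1+\sum_{i\ge1}\gamma^iY_{t-i}^2)$ for some
$\gamma<1$. Hence \eqref{lip} holds if the moments of $Y_t$ of order $4s$ are
bounded.
\end{remark}

\subsection{Tested change points}

The default sets of CHS are $\Tcp(I_k)=[n-m_{k-1}+1,n-m_{k-2}]$, and they do not
satisfy \eqref{design} in general. For local constant models in which only
neighboring intervals are compared, Elagin (2008, Theorem 7) proves stability up
to a constant factor. The following example shows that for the default sets the
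factor cannot be one, and that the bound \eqref{old} can fail too.

\begin{example}\label{ex}
Let the innovations be standard Gaussian, $v_t(\theta)=\theta$, and
$\Theta=[1/2,e^{2N}]$. Take $K=4$ and $m_k=2^k$, with $\Tcp(I_1)=\{n-1\}$ and the
default sets for $k\ge2$. Put $r=1$, $\rho=0.05$, $\zz_k=N$, and $\RR=2$. This
$\RR$ is a valid parametric risk bound, since for an i.i.d.\ Gaussian sample the
unrestricted variance estimate satisfies $\E L_I(\tth_I,\theta)^r\le2r\Gamma(r)$
(Spokoiny, 2009, Theorem 2.4). Let the true variance be
\[
  v_t=1\ \text{ on }I_1,\qquad v_t=e^{0.9N}\ \text{ on }I_3\setminus I_1,\qquad
  v_t=e^{1.1N}\ \text{ on }I_4\setminus I_3 .
\]
Then $\Delta_{I_1}(1)=0$, so we may take $\ko=1$, $\theta=1$, and $\Delta=0.01$.
For all large $N$, condition \eqref{cal} holds at every step. However,
\eqref{stab} fails with probability tending to one, and the left side of
\eqref{oracle} exceeds \eqref{old}.
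\end{example}

The critical values in the example are admissible but not minimal. The repair is
to add the points $n-m_0,\dots,n-m_{k-1}$ to $\Tcp(I_k)$ and to calibrate the
enlarged test. With nonincreasing critical values, \eqref{design} then holds for
every $\ko$, and the bound of Theorem \ref{cv} is unchanged.

\section{Conclusion}

The oracle inequality for the local change-point estimate follows from one
pathwise comparison and one use of Jensen's inequality. The proof uses the model
only through the additivity of the log-likelihood and the conditional laws of the
observations. For the procedure, it requires that the boundary of the oracle
interval be tested at every later step.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Write $I=I_{\ko}$, $D=L_I(\tth_I,\hth)\ge0$, and
\[
  W=1+\bigl\{\zz_{\ko}^r+L_I(\tth_I,\hth_I)^r\bigr\}/\RR .
\]
If $\hk\le\ko$, then $\hth=\hth_I$, and $D=0$ when $\hk=\ko$. If $\hk=k>\ko$,
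then $\hth=\tth_{I_k}$ and $I_k$ has passed its test, so \eqref{LR} and
\eqref{design} give
\[
  D=L_I(\tth_I)+L_{I_k\setminus I}(\hth)-L_{I_k}(\hth)
   \le T_{I_k,\,n-m_{\ko}}\le\zz_k\le\zz_{\ko}.
\]
This proves \eqref{stab}, and in both cases $1+D^r/\RR\le W$.

Let $Z=\prod_{t\in I}Z_t$ with $Z_t=(dP_{v_t}/dP_{v_t(\theta)})(Y_t)$; the
derivatives exist almost surely because $\Delta<\infty$. Given $\F_{t-1}$, the
mean of $\log Z_t$ is $\KL\{v_t,v_t(\theta)\}$, so $\E\log Z\le\Delta$.
Weighting the conditional law $P_{v_t}$ by $1/Z_t$ gives a restriction of
$P_{v_t(\theta)}$. Integrating out $Y_n,Y_{n-1},\dots$ over $I$ in turn therefore
gives $\E(W/Z)\le\E_{\theta,I}W$. By Jensen's inequality,
\[
  \E\log W=\E\log Z+\E\log(W/Z)\le\Delta+\log\E_{\theta,I}W .
\]
As $\E_{\theta,I}W\le1+\zz_{\ko}^r/\RR+\rho\ko/K$ by \eqref{cal}, this proves
\eqref{oracle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cv}]
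Put $m=m_K$, $\zz=\min_{l\le k}\zz_l$, and $H=\sum_{t\in I_k}H_t$, so that
$\E_{\theta,I_k}H^s\le bm^s$. Constants $C$ depend only on the quantities listed
in the theorem. For $u\ge1$, choose a $(1/u)$-net in $\Theta$ with at most $Cu^d$
points.

By \eqref{LR}, $T_{I_l,\tau}\le L_J(\tth_J,\theta)+L_{J'}(\tth_{J'},\theta)$. If
$\hk<k$ and $H\le u$, it follows from \eqref{lip} that
$L_J(\theta',\theta)>\zz/2-1$ for some interval $J\subseteq I_k$ and some point
$\theta'$ of the net. For each such pair, \eqref{expo} gives
$\E_{\theta,I_k}\exp\{\lambda L_J(\theta',\theta)\}\le1$. There are at most $m^2$
intervals, so Markov's inequality yields
\[
  \Prob_{\theta,I_k}(\hk<k,\ H\le u)\le Cm^2u^de^{-\lambda\zz/2}.
\]
The loss in \eqref{cal} vanishes unless $\hk<k$, and it never exceeds
$H\operatorname{diam}\Theta$. Splitting according to $H\le u$ and $H>u$, we get
\[
  \E_{\theta,I_k}L_{I_k}(\tth_{I_k},\hth_{I_k})^r
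  \le C\bigl(m^2u^{r+d}e^{-\lambda\zz/2}+m^su^{r-s}\bigr).
\]
With $u=\exp\{\lambda\zz/(2s+2d)\}$, the right side is at most
$Cm^{s+2}\exp\{-\lambda(s-r)\zz/(2s+2d)\}$. Since $m\ge\max(2,K)$, for large $c$
this is at most $\rho\RR/m\le\rho k\RR/K$.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{ex}]
Let $\xi=1+\sum_{t\in I_4}(\varepsilon_t^2+|\log\varepsilon_t^2|)$. It is
integrable and does not depend on $N$. Write $O(\xi)$ for a term bounded in
modulus by an absolute multiple of $\xi$. For an interval $J\subseteq I_4$, put
$\bar v_J=\max_{t\in J}v_t$. The estimate $\tth_J$ is the average of $Y_t^2$ over
$J$, projected onto $\Theta$. Since $1\le\bar v_J\le e^{2N}$,
\[
  \min\Bigl(1,\min_{t\in J}\varepsilon_t^2/16\Bigr)\le\tth_J/\bar v_J\le\xi,
  \qquad \sum_{t\in J}Y_t^2/\tth_J\le16\,\xi .
\]
Hence $\log\tth_J=\log\bar v_J+O(\xi)$ and
$L_J(\tth_J)=-\frac12|J|\log\bar v_J+O(\xi)$.

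Under the parametric model with $\theta=1$, the same estimates apply with
$\bar v_J=1$. All test statistics and all losses
$L_{I_k}(\tth_{I_k},\tth_{I_l})$ are then $O(\xi)$. The left side of \eqref{cal}
is thus at most $C\,\E\{\xi\mathbf 1(C\xi>N)\}$ for an absolute constant $C$,
which tends to zero.

Under the true law, the older part of any split of $I_k$ has the same maximal
variance as $I_k$. Therefore, with $J'=[\tau+1,n]$,
\[
  T_{I_k,\tau}=\tfrac12|J'|\log(\bar v_{I_k}/\bar v_{J'})+O(\xi).
\]
For $k\ge2$, the tested splits have $m_{k-2}\le|J'|\le m_{k-1}$. The main term is
accordingly at most $0$, $0.9N$, $0.9N$, and $0.8N$ for $k=1,2,3,4$. On the other
hand,
\[
  L_{I_1}(\tth_{I_1},\tth_{I_4})=\log\tth_{I_4}+O(\xi)=1.1N+O(\xi).
\]
By Markov's inequality for $\xi$, with probability $1-O(1/N)$ we have $\hk=4$ and
$L_{I_1}(\tth_{I_1},\hth)\ge1.09N>\zz_1$. So \eqref{stab} fails, and the left
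side of \eqref{oracle} is at least
\[
  \{1-O(1/N)\}\log(1+1.09N/2)=\log(1+N/2)+\log1.09+o(1).
\]
This exceeds \eqref{old} for large $N$, because $\log1.09>0.06=\rho+\Delta$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Bollerslev, T. (1986). Generalized autoregressive conditional
heteroskedasticity. \emph{Journal of Econometrics} 31, 307--327.
\item \v{C}\'\i\v{z}ek, P., W. H\"ardle, and V. Spokoiny (2009). Adaptive pointwise
estimation in time-inhomogeneous conditional heteroscedasticity models.
\emph{Econometrics Journal} 12, 248--271. arXiv:0903.4620.
\item Dupuis, P. and R. S. Ellis (1997). \emph{A Weak Convergence Approach to the
Theory of Large Deviations}. Wiley, New York.
\item Elagin, M. (2008). Locally adaptive estimation methods with application to
univariate time series. arXiv:0812.0449.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with
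estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50,
987--1007.
\item Mercurio, D. and V. Spokoiny (2004). Statistical inference for
time-inhomogeneous volatility models. \emph{Annals of Statistics} 32, 577--602.
\item Spokoiny, V. (2009). Multiscale local change point detection with
applications to value-at-risk. \emph{Annals of Statistics} 37, 1405--1436.
\end{list}

\end{document}
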